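# A Short Geometric Proof of Global Convergence for Dai-Yuan Type Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Yabe and Sakaiwa (2005) studied conjugate gradient methods whose parameter is positive and at most the Dai-Yuan parameter. They proved that, under the Wolfe conditions, these methods either stop at a stationary point or satisfy $\liminf_{k\to\infty}\|g_k\|=0$, provided that the objective function is bounded below and its gradient is Lipschitz continuous near the initial level set. We give a short, self-contained proof under the same assumptions. Since a side of a triangle is at least as long as an altitude from one of its ends, the slope along the search direction can shrink in one iteration by at most the sine of the angle between the new direction and the negative gradient. Multiplying these sines gives the classical angle criterion for convergence. No estimate of the growth of the search directions is needed.

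**Keywords:** Nonlinear programming, conjugate gradient method, Dai-Yuan method, Wolfe conditions, global convergence

## 1. Introduction

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbf{R}^n, \tag{1.1}$$

for a smooth function $f$ with gradient $g$. A conjugate gradient method takes step sizes $\alpha_k>0$ and generates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.3}$$

where $g_k=g(x_k)$. It stops as soon as $g_k=0$. We write $y_k=g_{k+1}-g_k$, use the Euclidean norm, and call $d_k$ a descent direction if $g_k^Td_k<0$. For constants $0<\delta<\sigma<1$, the Wolfe conditions on $\alpha_k$ are

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.5}$$

Dai and Yuan [1] proved that the choice $\beta_{k+1}^{DY}=\|g_{k+1}\|^2/d_k^Ty_k$ gives descent and global convergence under these conditions. Yabe and Sakaiwa [7] considered

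$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{\tau_{k+1}}, \tag{1.6}$$

and their main result ([7], Theorem 3.3) gives global convergence whenever $\tau_{k+1}\ge d_k^Ty_k$. This range of parameters is also covered by the hybrid convergence theorem of Dai and Yuan ([2], Theorem 2.3).

The simplest proof known to us is that of [1], which is adapted in [2] and [7]. It squares the direction formula, divides by $(g_{k+1}^Td_{k+1})^2$, completes a square and eliminates $\beta_{k+1}$, arriving at

$$\frac{\|d_{k+1}\|^2}{(g_{k+1}^Td_{k+1})^2}\le\frac{\|d_k\|^2}{(g_k^Td_k)^2}+\frac{1}{\|g_{k+1}\|^2}. \tag{1.7}$$

It then supposes that the gradients stay away from zero, sums (1.7) to obtain a linear growth bound, and contradicts the Zoutendijk condition by comparison with the harmonic series. Growth bounds and the harmonic series also underlie the Riemannian analysis of Sato [5] and the recent analysis for vector optimization by Lucambio Pérez and Prudente [3].

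In this paper, we replace the computation of (1.7) by a look at one triangle, and the growth argument by one product. Let $\phi_k$ be the angle between a descent direction $d_k$ and $-g_k$, and let

$$h_k=\frac{-g_k^Td_k}{\|d_k\|}=\|g_k\|\cos\phi_k>0 \tag{1.8}$$

be the downhill slope of $f$ at $x_k$ along $d_k$. We show that

$$h_{k+1}\ge h_k\sin\phi_{k+1}.$$

Hence the slopes can tend to zero only if $\sum\cos^2\phi_k=\infty$, which is the classical angle criterion for convergence.

Several ingredients are due to others. Inequality (2.2) below comes from Dai and Yuan [1, 2]. Lemma 3.2 and the angle criterion go back to Wolfe [6] and Zoutendijk [10]. For exact line searches our triangle is right-angled, and Powell [4] used it to study the angles in the Fletcher-Reeves method. The sine inequality itself is algebraically equivalent to (1.7). Our contribution is its direct derivation for inexact line searches and its multiplicative use, which we have not found in the literature. No result from these papers is assumed in our proofs.

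Section 2 treats descent, and Section 3 proves the convergence theorem. Section 4 applies the proof to the modified secant method of [7] and to the hybrid methods of [2].

## 2. Descent Property of the Extended Dai-Yuan Method

Let $g_{k+1}\ne0$ and $\tau_{k+1}>0$. Then $\beta_{k+1}>0$, and (1.3) and (1.6) give

$$-g_{k+1}^Td_{k+1}=\beta_{k+1}(\tau_{k+1}-g_{k+1}^Td_k). \tag{2.1}$$

Now suppose that $d_k$ is a descent direction, that (1.5) holds, and that $\tau_{k+1}\ge d_k^Ty_k$. The positivity of $\tau_{k+1}$ is then automatic, since $d_k^Ty_k\ge(1-\sigma)(-g_k^Td_k)>0$. Substituting $\tau_{k+1}\ge d_k^Ty_k$ into (2.1), we get

$$-g_{k+1}^Td_{k+1}\ge\beta_{k+1}(-g_k^Td_k)>0. \tag{2.2}$$

As $d_0=-g_0$ is a descent direction, induction shows that under (1.5) and $\tau_{k+1}\ge d_k^Ty_k$, descent and (2.2) hold until the method stops.

## 3. Global Convergence of the Conjugate Gradient Method

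Our hypotheses on $f$ are those of [7].

**Assumption 3.1** *The function $f$ is bounded below on $\mathbf{R}^n$. On some neighborhood $\mathcal N$ of $\mathcal L=\{x\mid f(x)\le f(x_0)\}$, it is continuously differentiable and there is $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal N$.*

We first recall the Zoutendijk condition, with its proof.

**Lemma 3.2** *Under Assumption 3.1, every infinite iteration (1.2) with descent directions and the Wolfe conditions satisfies $\sum_{k=0}^\infty h_k^2<\infty$.*

**Proof.** By (1.4), all iterates lie in $\mathcal L$. By (1.5), $(1-\sigma)h_k\le d_k^Ty_k/\|d_k\|\le L\alpha_k\|d_k\|$. Hence (1.4) gives

$$f(x_k)-f(x_{k+1})\ge\delta h_k\alpha_k\|d_k\|\ge\frac{\delta(1-\sigma)}{L}h_k^2 .$$

The left-hand sides have a finite sum because $f$ is bounded below. □

The next statement is Theorem 3.3 of [7], together with the angle property that our proof supplies.

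**Theorem 3.3** *Let Assumption 3.1 hold, and consider the method (1.2), (1.3), (1.6).*

(1) *If $\tau_{k+1}>\max\{g_{k+1}^Td_k,0\}$ for all $k$, then $d_k$ is a descent direction whenever $g_k\neq0$.*

(2) *If the Wolfe conditions hold and $\tau_{k+1}\ge d_k^Ty_k$ for all $k$, then either the method stops at a stationary point, or*

$$\sum_{k=0}^\infty\cos^2\phi_k=\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\|g_k\|=0 .$$

**Proof.** (1) This follows from $d_0=-g_0$ and (2.1).

(2) Suppose that the method does not stop. By Section 2, all directions are descent directions and (2.2) holds.

Consider the triangle with vertices $0$, $-g_{k+1}$ and $d_{k+1}$. The distance from $d_{k+1}$ to the line through the other two vertices is $\|d_{k+1}\|\sin\phi_{k+1}$. It is at most the distance from $d_{k+1}$ to $-g_{k+1}$, which is $\beta_{k+1}\|d_k\|$ by (1.3). Thus (2.2) gives

$$h_{k+1}\|d_{k+1}\|\ \ge\ h_k\,\beta_{k+1}\|d_k\|\ \ge\ h_k\|d_{k+1}\|\sin\phi_{k+1},$$

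that is,

$$h_{k+1}\ge h_k\sin\phi_{k+1}. \tag{3.1}$$

Multiplying these inequalities, and using $\prod(1-u_k)\ge1-\sum u_k$ for $u_k\in[0,1]$, we obtain for $N>m$

$$\frac{h_N^2}{h_m^2}\ \ge\ \prod_{k=m+1}^N(1-\cos^2\phi_k)\ \ge\ 1-\sum_{k=m+1}^N\cos^2\phi_k .$$

By Lemma 3.2, $h_N\to0$. So every tail of $\sum\cos^2\phi_k$ is at least $1$, and this series diverges. Since $\sum\|g_k\|^2\cos^2\phi_k=\sum h_k^2$ converges, $\liminf_{k\to\infty}\|g_k\|=0$. □

To compare (3.1) with (1.7), square it and divide by $h_k^2h_{k+1}^2$. The result is $h_{k+1}^{-2}-\|g_{k+1}\|^{-2}\le h_k^{-2}$, which is (1.7). The proof above never needs this reciprocal form.

Inequality (2.2) also gives the sufficient descent result ([7], Theorem 3.4) without a further induction or a division into cases.

**Theorem 3.4** *In the setting of Theorem 3.3 (2), suppose that the step sizes also satisfy the strong Wolfe inequality $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$. Then $g_k^Td_k\le-\|g_k\|^2/(1+\sigma)$ for every direction generated.*

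**Proof.** The case $k=0$ is clear. By (1.3), the strong Wolfe inequality and (2.2),

$$\|g_{k+1}\|^2=-g_{k+1}^Td_{k+1}+\beta_{k+1}g_{k+1}^Td_k\le-g_{k+1}^Td_{k+1}+\sigma\beta_{k+1}(-g_k^Td_k)\le-(1+\sigma)g_{k+1}^Td_{k+1}.\qquad\square$$

## 4. Application to the Modified Secant Method and to Hybrid Methods

Building on the modified secant condition of Zhang, Deng and Chen [8] and Zhang and Xu [9], Yabe and Sakaiwa proposed

$$\tau_{k+1}=d_k^Ty_k+\frac{t_k}{\alpha_k}\max\{\theta_k,0\}, \tag{4.1}$$

where $t_k\ge0$ and

$$\theta_k=6(f(x_k)-f(x_{k+1}))+3(g_k+g_{k+1})^T(x_{k+1}-x_k).$$

The last term of (4.1) is nonnegative. Therefore Section 2 and Theorem 3.3 yield their convergence result ([7], Theorem 4.2).

**Theorem 4.1** *Under Assumption 3.1 and the Wolfe conditions, the method (1.2), (1.3), (1.6) with (4.1) generates descent directions. It either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

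The triangle argument depends on $\beta_{k+1}$ only through $|\beta_{k+1}|$. It therefore also proves the more general theorem of Dai and Yuan ([2], Theorem 2.3), which allows negative parameters.

**Theorem 4.2** *Under Assumption 3.1 and the Wolfe conditions, the method (1.2), (1.3) with*

$$-\frac{1-\sigma}{1+\sigma}\,\beta_{k+1}^{DY}\le\beta_{k+1}\le\beta_{k+1}^{DY}\qquad\text{for all }k$$

*generates descent directions and satisfies the conclusion of Theorem 3.3 (2).*

**Proof.** Let $a=-g_k^Td_k>0$, $b=g_{k+1}^Td_k$ and $g_{k+1}\neq0$. We claim that $-g_{k+1}^Td_{k+1}$ is positive and at least $|\beta_{k+1}|a$.

For $\beta_{k+1}>0$ this is (2.2), and for $\beta_{k+1}=0$ it is clear. Let $\beta_{k+1}<0$. Condition (1.5) says $b\ge-\sigma a$, or equivalently $(1-\sigma)(a-b)\le(1+\sigma)(a+b)$. Since $a+b=d_k^Ty_k>0$, we have

$$|\beta_{k+1}|(a-b)\le|\beta_{k+1}|\frac{1+\sigma}{1-\sigma}(a+b)\le\|g_{k+1}\|^2 .$$

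Hence $-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2+|\beta_{k+1}|b\ge|\beta_{k+1}|a>0$, as claimed.

Descent follows by induction, and the proof of Theorem 3.3 (2) applies with $|\beta_{k+1}|$ in place of $\beta_{k+1}$. □

## 5. Conclusion

We have proved the convergence theorem of Yabe and Sakaiwa, under its original assumptions, from the inequality $h_{k+1}\ge h_k\sin\phi_{k+1}$ and the Zoutendijk condition. The completion of a square, the growth bound for the directions and the harmonic series have all been removed. The proof shows that, under Assumption 3.1 and the Wolfe conditions, every nonterminating run of these methods meets the angle criterion $\sum\cos^2\phi_k=\infty$.
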